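# One Constraint Doubles the Window: Robust Lower Bounds for Constrained Reinforcement Learning under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-window methods solve a filter-stable constrained POMDP (CPOMDP) up to an error of order $\delta(l)/\xi$, where $\delta(l)$ decays geometrically in the window length $l$ and $\xi$ is the Slater margin. We construct a 14-state CPOMDP in which every mixture of window policies incurs nearly this error. The bound holds for all $l$ and for all rewards, costs and thresholds in a ball whose radius does not depend on $l$. Larger members of the same family give lower bounds on the memory of arbitrary controllers and the samples of arbitrary learners. This robustness is due to the constraint: without it, in a class of models that contains ours, the error is $O(\delta(l)^2)$ for almost every reward. After a small random perturbation of the reward, one constraint can therefore nearly double the required window and nearly square the required memory and number of samples.

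## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) may need its whole history to act optimally. If the filter forgets the past at rate $1-\kappa$, the last $l$ actions and observations suffice up to an error of order $(1-\kappa)^l$ (Kara and Yüksel, 2022; Anjarlekar et al., 2025; Jordan and Kamgarpour, 2026). The number of windows is exponential in $l$, so halving $l$ takes the square root of the size of the problem.

Zaccaria et al. (2026) extend this approach to a cost constraint. With
$$\delta(l)=\frac{2(1-\kappa)^l}{(1-\gamma)^2},$$
their primal–dual method has an error floor of order $\delta(l)/\xi$. For a constant Slater margin $\xi$, this is the order of the unconstrained bound, which suggests that a constraint needs no longer a window. They give no lower bound.

Existing lower bounds treat the two difficulties separately. Under full observability, exact feasibility costs $\Omega((\varepsilon\xi)^{-2})$ samples (Vaswani et al., 2022). Without constraints, there are sample lower bounds for short-memory POMDPs (Efroni et al., 2022) and for off-policy evaluation under mixing (Hu and Wager, 2023), and there is a converse for finite-state controllers (Kutay et al., 2026). None of these measures what a constraint adds to the cost of partial observability.

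We show that it can double the exponent. A small belief error causes a loss of the same order only if the agent often faces nearly tied actions. Without a constraint, a small change of the reward breaks such ties. With a constraint, the Lagrange multiplier moves to restore them.

**Contributions.**

1. We prove lower bounds on window length, memory and samples that survive perturbations of a fixed size (Theorem 1). In particular, the floor of Zaccaria et al. has the optimal power of $1/\xi$ and, apart from a factor $\gamma^l$, the optimal geometric rate.
2. Without the constraint, and under a condition that our examples satisfy, we prove that the floor is $O(\delta(l)^2)$ for almost every reward. We give a learning algorithm that attains it and show that the square is optimal (Theorem 2 and Proposition 3).
3. We deduce a separation between constrained and unconstrained problems in all three resources (Theorem 3).

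To our knowledge, these are the first lower bounds for filter-stable CPOMDPs and the first such separation.

Several ingredients are borrowed. That a constrained optimum randomizes at a tie goes back to the Neyman–Pearson lemma; see Altman (1999) for MDPs. In static classification, a random threshold produces a quadratic loss (Schervish, 1989), whereas a quota produces a ranking loss (Hernández-Orallo et al., 2012). Fast rates under an *assumed* margin condition are due to Farahmand (2011) and Hu et al. (2021). Li et al. (2020) create action gaps in finite MDPs by perturbing every state–action reward; we must handle infinitely many histories with finitely many perturbations. Our comparison follows the smoothed analysis of Spielman and Teng (2004).

**Notation.** We write $\theta=1-\kappa$, $H=1/(1-\gamma)$, $[M]=\{1,\dots,M\}$ and $[x]_+=\max(x,0)$. The set of finite words over $[M]$ is $[M]^*$. Tildes in $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

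## 2 CPOMDP

A CPOMDP has finite state, action and observation sets $\mathcal S,\mathcal A,\mathcal O$, transition and observation kernels, and an initial distribution. It also has a discount $\gamma\in(0,1)$, a reward and a cost $r,c:\mathcal S\times\mathcal A\to[0,1]$, and a threshold $d$.

**Histories and policies.** As in Zaccaria et al., a policy acts on $h_t=(o_0,a_0,\dots,o_t)$, and $b^h$ is the posterior on the current state. The *superstate* is $g_t=\mathbb G_l(h_t)=(o_{t-l},a_{t-l},\dots,o_t)$, or $h_t$ itself if $t<l$. The set $\mathcal G$ of superstates has size $O((|\mathcal O||\mathcal A|)^l)$.

A *window-$l$ policy* draws $a_t$ from a law depending on $(t,g_t)$. An *$N$-state controller* holds $i_t\in[N]$ and draws $(a_t,i_{t+1})$ from a law depending on $(t,i_t,o_t)$. Both classes include mixtures, in which one member is drawn before time $0$. A *learner* sees observations, rewards and costs, may restart at will, and outputs any policy.

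**Assumption 1 (Uniform Filter Stability).** There is $\kappa\in(0,1)$ such that for all $h,h',a,o$,
$$\|b^{h\|(a,o)}-b^{h'\|(a,o)}\|_{\rm TV}\le\theta\,\|b^h-b^{h'}\|_{\rm TV}.$$

Applying this $l$ times gives
$$\mathbb G_l(h)=\mathbb G_l(h')\quad\Longrightarrow\quad\|b^h-b^{h'}\|_{\rm TV}\le\theta^l.\tag{1}$$

**Objective.** Let $V_r^\pi$ and $V_c^\pi$ be the expected discounted reward and cost. Let $V^\star$ be the largest $V_r^\pi$ subject to $V_c^\pi\le d$.

**Assumption 2 (Slater Condition).** Some policy has $V_c^\pi\le d-\xi$, where $\xi>0$.

We measure a policy by
$$\mathrm{Loss}(\pi)=V^\star-V_r^\pi+\frac H\xi\,[V_c^\pi-d]_+ .$$
For a feasible policy, or without a constraint, this is the optimality gap. For the uniform mixture of an algorithm's iterates it equals $\mathrm{OpGap}_K+(H/\xi)\,\mathrm{CViol}_K$ in the notation of Zaccaria et al. A lower bound on it therefore applies however the superstate threshold is chosen.

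**Perturbations.** A triple $(r,c,d)$ is a *$\sigma$-perturbation* of $(r_0,c_0,d_0)$ if every entry differs by at most $\sigma$. It is *observable* if $r-r_0$ and $c-c_0$ depend only on the current observation and action.

## 3 Finite-window Lower Bounds

### 3.1 Query CPOMDPs

Fix $\gamma,\kappa\in(0,1)$, an integer $M\ge4$, and $p\in(0,\frac12]$. Put $q=1-p$. Fix $0<\xi\le pH/64$ and set
$$\beta=\frac{8\xi}{pH}\le\frac18,\qquad \sigma=\frac{\xi}{2H}\le\frac{\beta}{32}.$$

**Observations.** Let $\mathcal A=\{0,1\}$ and $\mathcal O=[M]\cup\{?\}$. Observations are i.i.d.: the *query* "?" has probability $p$, and each *letter* has probability $q/M$. The *word* $w_t$ of a query at time $t$ consists of the letters since the previous query, or since the start. These letters and the query form a *block*.

**Transition dynamics.** Let $f:[M]^*\to\{\pm1\}$ be computed by a finite deterministic automaton. Put $\chi(1)=1$, $\chi(2)=-1$, and $\chi(x)=0$ for $x\ge3$.

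A latent state is either a query with a *label* $y\in\{\pm1\}$, or a letter with a *register*. The register is blank or holds a sign and an automaton state. The agent sees neither the label nor the register.

Each transition ignores the action. It draws the next observation and, independently, an *erasure* with probability $\kappa$. After an erasure, the new register is blank or the new label is uniform. Otherwise:

- On the first letter $x$ of a block, the register receives the sign $\chi(x)$ and the initial automaton state. It is blank if $\chi(x)=0$.
- On a later letter, the automaton reads that letter and the sign is kept. A blank register stays blank.
- On a query, the label is the stored sign times the automaton's output. It is uniform if the register is blank or the word is empty.

The initial distribution is the next-state law from a query. When $f\equiv1$ there are $3M+2$ states.

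**Lemma 1.** *These dynamics satisfy Assumption 1. Given the history, the label at a query with word $w$ has mean $m(w)$, where $m(\emptyset)=0$ and*
$$m(xv)=\chi(x)f(v)\,\theta^{|v|+2}\qquad(x\in[M],\ v\in[M]^*).$$
*The expected discounted number of queries with word $w$ is*
$$\omega(w)=pH(1-\gamma q)(\gamma q/M)^{|w|}.$$
*The* neutral *words, those with $m(w)=0$, have total weight $W_0\ge pH/2$.*

**Reward and cost.** The unperturbed values are as follows.

| State | $r_0(\cdot,0)$ | $r_0(\cdot,1)$ | $c_0(\cdot,0)$ | $c_0(\cdot,1)$ |
|---|---|---|---|---|
| letter | $3/4$ | $1/4$ | $1/4$ | $3/4$ |
| query with label $y$ | $1/4$ | $3/4$ | $1/2$ | $1/2+\beta-y/8$ |

The first row makes it expensive for a window policy to store information in its own actions.

For $\varphi\in[0,1]$, let $\pi^\varphi$ play $0$ on letters. At a query it plays $1$ if $m(w)>0$, plays $0$ if $m(w)<0$, and plays $1$ with probability $\varphi$ if $w$ is neutral. Set $d_0=V_{c_0}^{\pi^{1/2}}$. Changing $f(v)$ only exchanges the roles of the equally likely words $1v$ and $2v$, so $d_0$ does not depend on $f$. We call this CPOMDP $\mathcal P_f$.

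### 3.2 The Constraint Restores the Tie

Charge a policy $1$ whenever it plays $1$ on a letter. Charge it $|m(w)|$ whenever its action at a query differs from $\mathbf 1\{m(w)>0\}$. Let $\mathrm{Err}(\pi)$ be the expected discounted charge.

**Proposition 1 (Robust Reduction).** *Every $\sigma$-perturbation of $\mathcal P_f$ satisfies Assumption 2 with margin $\xi$, and every policy has*
$$\mathrm{Loss}(\pi)\ge\frac{pH}{240\,\xi}\,\mathrm{Err}(\pi).$$

The proof is in Appendix A.2. The budget pays for action 1 at some neutral queries but not at all of them. The optimal multiplier $\lambda$ must therefore make the two actions exactly equal there. At every other query, the decision then depends on the sign of $m(w)$, however small $m(w)$ is.

### 3.3 Window Length, Memory and Samples

Define
$$\varepsilon_L=\frac{p^2H^2(1-\gamma q)\gamma q\theta^2}{240M}\cdot\frac{(\gamma q\theta)^L}{\xi}.$$
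Let $\mathcal F_L$ be the set of functions $f$ that equal $1$ outside $[M]^L$. We compute all of them with the same prefix-tree automaton, changing only its outputs.

**Theorem 1 (Robust Lower Bounds).**

*(a) Let $f\equiv1$. For every $\sigma$-perturbation of $\mathcal P_f$ and every $l\ge0$, every window-$l$ policy has $\mathrm{Loss}\ge\varepsilon_l$.*

*(b) For every $L\ge1$ there is $f\in\mathcal F_L$ with the following property. For every $\sigma$-perturbation of $\mathcal P_f$, every controller with at most $M^{L-1}/(32L^2\ln M)$ states has $\mathrm{Loss}\ge\varepsilon_L/4$.*

*(c) Fix $L\ge1$ and an observable $\sigma$-perturbation, known to the learner. Draw $f$ uniformly from $\mathcal F_L$. A learner that sees at most $\kappa(M/\theta^2)^L$ observations outputs, with probability at least $1/7$, a policy with $\mathrm{Loss}\ge\varepsilon_L/8$.*

The proof is in Appendix A.3. Taking $M=4$ in (a) gives 14 states, five observations and two actions.

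**Comparison with the upper bound.** With exact evaluation and $K\to\infty$, Theorem 1 of Zaccaria et al. gives $\mathrm{Loss}=O(\theta^l/\xi)$ for large $l$. Their two models agree during the first $l$ steps, so their argument in fact gives $O((\gamma\theta)^l/\xi)$. Since $p$ can be arbitrarily small, part (a) shows that neither the base $\gamma\theta$ nor the power of $1/\xi$ can be lowered.

**Penalties versus constraints.** For every penalty $\lambda'\ge0$ other than $\lambda$, a finite window solves the unconstrained problem with reward $r-\lambda'c$ *exactly* (Appendix A.2). The constraint selects the only hard penalty.

## 4 Removing the Constraint

Consider an unconstrained POMDP with rewards in $[\sigma,1-\sigma]$, for any $\sigma\in(0,\frac12)$. Draw *fees* $z(o,a)$ once, independently and uniformly from $[-\sigma,\sigma]$, and add $z(o_t,a_t)$ to the reward at each step. Let $J=|\mathcal O||\mathcal A|$. We need a condition ensuring that later fees cannot cancel the fee on the current action.

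**Assumption 3.** One of the following holds.

(i) Transitions do not depend on the action. In this case put $\varrho=0$.

(ii) There is $\varrho<1$ such that, for every history and policy,
$$\mathbb E\Big[\sum_{k\ge1}\gamma^k\mathbf 1\{o_{t+k}=o_t\}\,\Big|\,h_t\Big]\le\varrho.$$

Query CPOMDPs satisfy (i). Case (ii) allows controlled dynamics. It holds if $\gamma<1/2$, if no observation has one-step probability above $1-\gamma$, or if observations show the time modulo $T$ with $\gamma^T<1/2$. Our upper bounds use Assumption 1 only through (1), which survives the addition of a clock. They thus cover every filter-stable POMDP if fees may depend on such a clock.

### 4.1 Small Mistakes Have Quadratic Cost

Let $V_z(h)$ and $Q_z(h,a)$ be the optimal values with fees $z$, and let $\mathrm{gap}_z(h,a)=V_z(h)-Q_z(h,a)$. For $\alpha\in(0,1)$ put
$$C_\alpha=\frac{24HJ^3}{(1-\varrho)^2\sigma\alpha}.$$

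**Proposition 2 (Quadratic Loss).** *Under Assumption 3, with probability at least $1-\alpha$ over $z$, every policy $\pi$ and every $\eta>0$ satisfy*
$$\mathrm{Loss}(\pi)\le C_\alpha\eta^2+2\,\mathbb E^\pi\sum_{t\ge0}\gamma^t\,[\mathrm{gap}_z(h_t,a_t)-\eta]_+ .$$

The proof is in Appendix A.4. If a policy makes many small mistakes, then the optimal value has large curvature as a function of $z$. This function is convex and Lipschitz, so its curvature is large only on a small set.

### 4.2 Algorithm

To learn, we run optimistic planning with count bonuses (Strehl and Littman, 2008) on superstates. Let $\iota=\ln\big(2|\mathcal G||\mathcal A|(|\mathcal O|+1)K^2\big)$.

**Algorithm 1.** For $k=0,\dots,K-1$:

1. Let $n_k(g,a)$ count the recorded samples at $(g,a)$. Let $\hat r_k$ and $\hat P_k$ be their empirical reward and next-observation law, with arbitrary valid values if $n_k=0$. Set $B_k=H|\mathcal O|\sqrt{2\iota/(n_k+1)}$.
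2. Let $\pi^k$ be greedy for the solution of
$$\hat Q_k(g,a)=\min\Big\{H,\ \hat r_k(g,a)+H\theta^l+B_k(g,a)+\gamma\sum_o\hat P_k(o|g,a)\,\hat V_k\big(\mathbb G_l(g\|(a,o))\big)\Big\},$$
where $\hat V_k=\max_a\hat Q_k(\cdot,a)$.
3. Draw $\tau$ with $\Pr(\tau=t)=(1-\gamma)^2(t+1)\gamma^t$. Restart, follow $\pi^k$, and record only $(g_\tau,a_\tau,r_\tau,o_{\tau+1})$.

Each round uses $2H$ observations in expectation.

**Theorem 2 (Unconstrained Upper Bounds).** *Under Assumptions 1 and 3, with probability at least $1-\alpha$ over $z$, the following hold for all $l$ and $K$.*

*(a) The greedy optimal policy of the superstate MDP has $\mathrm{Loss}\le C_\alpha\delta(l)^2$.*

*(b) Algorithm 1 satisfies*
$$\frac1K\sum_{k<K}\mathbb E\,\mathrm{Loss}(\pi^k)\le4C_\alpha\delta(l)^2+\frac{4H^5|\mathcal O|^2|\mathcal G||\mathcal A|\,\iota^2}{\delta(l)\,K}+\frac HK .$$

Letting $\alpha\to0$ in (a) gives loss $O(\delta(l)^2)$ for almost every $z$. The next result shows that no higher power holds in general, because $\gamma q\theta^2=\theta^{2+o(1)}$ as $\theta\to0$.

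**Proposition 3 (The Square Is Optimal).** *Let $\gamma,p,M$ be as in Section 3, and let $\theta=1/M$ and $\sigma\le\theta/8$. There is a POMDP satisfying Assumptions 1 and 3 in which all window-$l$ policies have loss $\Omega((\gamma q\theta^2)^l)$, with probability over $z$ at least $1/2-o(1)$ as $l\to\infty$.*

The proofs are in Appendices A.5 and A.6.

## 5 The Price of One Constraint

Fix $\gamma,\kappa,M,p,\xi,\sigma$ as in Section 3, and fix $\varrho<1$. An adversary chooses an instance with $M+1$ observations, two actions, any finite state space, and rewards in $[\sigma,1-\sigma]$. It must satisfy Assumptions 1 and 3, and also Assumption 2 if it has a constraint. The fees are then drawn. A resource level *suffices* if it attains $\mathrm{Loss}\le\varepsilon$ with probability at least $0.9$ on every instance. Put
$$l_\varepsilon=\frac{\ln(1/\varepsilon)}{\ln(1/\theta)},\qquad D=\frac{\ln(|\mathcal O||\mathcal A|)}{\ln(1/\theta)},\qquad D'=\frac{\ln M}{\ln(1/\theta)},\qquad\zeta=\frac{\ln\theta}{\ln(\gamma q\theta)}.$$

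**Theorem 3 (Separation).** *As $\varepsilon\to0$, the following bounds hold.*

| Resource | Sufficient with no constraint | Necessary with one constraint |
|---|---|---|
| Window length | $\frac12l_\varepsilon+O(1)$ | $\zeta\,l_\varepsilon-O(1)$ |
| Controller states | $O(\varepsilon^{-D/2})$ | $\tilde\Omega(\varepsilon^{-\zeta D'})$ |
| Samples | $\tilde O(\varepsilon^{-(3+D)/2})$ | $\Omega(\varepsilon^{-\zeta(2+D')})$ |

*For every $\kappa$, the ratio of the window coefficients and both ratios of exponents tend to $2$ as $\gamma\to1$, $p\to0$ and $M\to\infty$.*

*Proof.* For sufficiency, take $\alpha=1/50$ and the least $l$ with $4C_\alpha\delta(l)^2\le\varepsilon/100$. Then $l=\frac12l_\varepsilon+O(1)$ and $|\mathcal G|=O(\varepsilon^{-D/2})$, so Theorem 2(a) gives the first two rows.

By Theorem 2(b), after $K=\tilde O(|\mathcal G|\varepsilon^{-3/2})$ rounds the uniform mixture of the iterates has expected loss at most $\varepsilon/50$. By Markov's inequality, its loss exceeds $\varepsilon$ with probability at most $1/50$. The same holds for the event that the run uses more than $100HK$ observations.

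For necessity, apply Theorem 1 with the largest $L$ such that $\varepsilon_L/8>\varepsilon$. This is $L=\zeta l_\varepsilon-O(1)$. Part (c) holds for each value of the fees, so some fixed $f$ has failure probability at least $1/7$ under random fees. In the stated limit, $\zeta\to1$, $D'/D\to1$ and $D\to\infty$. ∎

The perturbation is what reveals this gap. After rescaling, $r-\lambda c$ is an unconstrained reward with the same lower bounds up to constants, but its hardness disappears when it is perturbed.

## 6 Conclusion & Future Work

The first-order error of finite-window methods for CPOMDPs is unavoidable on a whole ball of rewards, costs and thresholds. Without the constraint, the same dynamics have second-order error for almost every reward.

We perturb the objective but not the dynamics, and we have not optimized the powers of $H$. The memory and sample lower bounds use latent state spaces that grow with the accuracy. The exact exponents for fixed alphabets and discount remain open, as does the extent to which Assumption 3 can be weakened.

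# Supplementary Material

## A Omitted Proofs

### A.1 Proof of Lemma 1

The next observation is independent of the current state and action. Hence $b^{h\|(a,o)}=b^hK_o$, where $K_o$ is the transition matrix conditional on $o$. The erasure gives $K_o=\kappa K_o'+\theta K_o''$, where both matrices are stochastic and $K_o'$ has identical rows. So $K_o$ contracts total variation by $\theta$.

A block with word $xv$ has $|v|+2$ transitions. If $\chi(x)\ne0$ and none of them is an erasure, the label is $\chi(x)f(v)$. Otherwise it is uniform. This gives $m$.

A block starts at time $0$ and after each query, so the discounted number of starts is $1+\gamma pH=H(1-\gamma q)$. A block has word $w$ with probability $p(q/M)^{|w|}$, and its query then comes $|w|$ steps after its start. This gives $\omega$. All words together have weight $pH$, and those beginning with $1$ or $2$ have weight $2pH\gamma q/M\le pH/2$. ∎

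### A.2 Proof of Proposition 1

*The budget.* At a neutral query, action 1 adds $\beta$ to the expected unperturbed cost. Hence
$$V_{c_0}^{\pi^\varphi}=d_0+(\varphi-\tfrac12)\beta W_0,\qquad \tfrac12\beta W_0\ge2\xi.$$
The perturbation changes $V_c^\pi-d$ by at most $\sigma H+\sigma\le\xi$. Therefore $V_c^{\pi^0}\le d-\xi$, which is Assumption 2, and $V_c^{\pi^1}\ge d+\xi$. Fix $\varphi$ with $V_c^{\pi^\varphi}=d$.

*The multiplier.* At a query with label $y$, write the reward of action 1 minus that of action 0 as $R+yR'$. Write the corresponding cost difference as $C+yC'$. Then
$$|R-\tfrac12|,\ |R'|,\ |C-\beta|,\ |C'+\tfrac18|\ \le\ 2\sigma\ \le\ \tfrac\beta{16}\ \le\ \tfrac1{128}.$$
Set $\lambda=R/C$. It satisfies $1\le\frac1{3\beta}\le\lambda\le\frac1\beta\le\frac H\xi$.

For the reward $r-\lambda c$, the expected advantage of action 1 at a query with word $w$ is
$$R-\lambda C+m(w)(R'-\lambda C')=m(w)(R'-\lambda C'),$$
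and
$$R'-\lambda C'\ge\lambda\big(\tfrac18-\tfrac2{128}\big)\ge\tfrac\lambda{10}.$$
On a letter, the advantage of action 0 is at least $(\frac12-2\sigma)(1+\lambda)\ge\lambda/10$.

Actions do not affect the dynamics. Hence $\pi^\varphi$ maximizes $V_{r-\lambda c}$, and every $\pi$ satisfies
$$V^{\pi^\varphi}_{r-\lambda c}-V^\pi_{r-\lambda c}\ge\tfrac\lambda{10}\,\mathrm{Err}(\pi).$$
Since $\pi^\varphi$ meets the constraint with equality, it also attains $V^\star$. Thus
$$\mathrm{Loss}(\pi)\ge V^\star-V_r^\pi+\lambda(V_c^\pi-d)=V^{\pi^\varphi}_{r-\lambda c}-V^\pi_{r-\lambda c}\ge\frac{\mathrm{Err}(\pi)}{30\beta}.$$
Substituting $\beta$ proves the proposition. ∎

*Other penalties.* For $\lambda'\ge0$ with $\lambda'\ne\lambda$, the advantage at a query is $(\lambda-\lambda')C+m(w)(R'-\lambda'C')$. Its sign is the same for all sufficiently long words, and action 0 remains best on letters. So a finite window is optimal.

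### A.3 Proof of Theorem 1

Put $E_L=\sum_{v\in[M]^L}\omega(1v)\,\theta^{L+2}$, so that $\varepsilon_L=\frac{pH}{240\xi}E_L$. By Proposition 1, it is enough to bound $\mathrm{Err}$.

**Lemma 2.** *Let observations be as in Section 3.1, let $|v|=l$, and let $x\ne x'$ be letters. Suppose charges are nonnegative and each of the following is charged at least $e$: action 1 on a letter, action 0 at a query with word $xv$, and action 1 at a query with word $x'v$. Then every window-$l$ policy incurs expected discounted charge at least $e\,\omega(xv)$ within blocks having these two words.*

*Proof.* By averaging, we may ignore mixtures. Fix a time $t\ge l+1$. Let $g=(v_1,0,\dots,v_l,0,?)$ and $u=\pi_t(1\mid g)$.

Condition on a query at time $t$ with word $xv$. If action 1 was played on a letter of this block, the discounted charge is at least $\gamma^te$. Otherwise $g_t=g$, and action 0 follows with probability $1-u$. The conditional expected charge is thus at least $\gamma^te(1-u)$. For the word $x'v$ it is likewise at least $\gamma^teu$.

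The two conditioning events have the same probability. Add their contributions and sum over $t$. ∎

**Proof of (a).** For each $v\in[M]^l$, apply Lemma 2 to $1v$ and $2v$ with $e=\theta^{l+2}$. Different words occupy different blocks, so $\mathrm{Err}\ge E_l$.

**Proof of (b).** We use Shannon's counting argument. Let $N=\lfloor M^{L-1}/(32L^2\ln M)\rfloor$, and assume $N\ge1$. Let $\Psi$ be the set of maps $[M]^L\to\{0,1\}$ specified by an initial state in $[N]$, one transition table $[N]\times[M]\to[N]$ per position, and an output table. Then
$$\ln|\Psi|\le(1+NML)\ln N+N\ln2\le3NML^2\ln M<M^L/8 .$$
Take $f$ uniform in $\mathcal F_L$. By Hoeffding's inequality, a fixed map disagrees with $\mathbf 1\{f=1\}$ on at most a quarter of $[M]^L$ with probability at most $\exp(-M^L/8)$. So some $f$ disagrees with every map in $\Psi$ on more than a quarter of $[M]^L$.

Now take an $N$-state controller and a time $t$. Condition on a query at $t$ whose word has the form $1v$ with $|v|=L$. Condition also on the observations before this block and on all the controller's random seeds. Then $v$ is uniform, and $a_t$ is a function of $v$ that belongs to $\Psi$. The action is therefore wrong with probability at least $1/4$. Summing over $t$ gives $\mathrm{Err}\ge E_L/4$.

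**Proof of (c).** We use Assouad's method, as Audibert and Tsybakov (2007) do for classification. Reveal every label to the learner. Since the perturbation is observable, rewards and costs then carry no further information.

The observations are i.i.d., including across restarts. Given the past data and its word $w$, each label has mean $m(w)$.

Let $f$ and $f'$ differ only at $v$. The laws of the data differ only in the labels of queries with word $1v$ or $2v$. Among $n$ observations, the expected number of these queries is at most $2np(q/M)^{L+1}$. With $\mu=\theta^{L+2}$, each contributes a KL divergence of
$$\mu\ln\frac{1+\mu}{1-\mu}\le\frac{2\mu^2}{1-\mu}\le\frac{2\theta^{2L}}\kappa .$$
For $n\le\kappa(M/\theta^2)^L$, the chain rule bounds the total divergence by $4pq/M\le1/4$. By Pinsker's inequality, the two laws are within total variation $1/2$.

For the output policy, let $u_v\in[0,1]$ be the discounted fraction of queries with word $1v$ at which it plays 1. This is a function of the policy alone, since the observation law does not depend on $f$. Put
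$$X=M^{-L}\sum_{v\in[M]^L}\big|u_v-\mathbf 1\{f(v)=1\}\big|\in[0,1].$$
Then $\mathrm{Err}\ge E_LX$. Pairing $f$ with $f'$ shows that each summand has mean at least $\frac12(1-\frac12)=\frac14$. Hence $\mathbb EX\ge1/4$, which implies $\Pr(X\ge1/8)\ge1/7$. ∎

### A.4 Proof of Proposition 2

For $z\in\mathbb R^J$, let $V_z^\pi$ be the value of $\pi$ and let $F(z)=\sup_\pi V_z^\pi$. The function $V_z^\pi$ is affine in $z$. So $F$ is convex, with slopes in $[0,H]$ along each coordinate. The performance difference identity reads
$$F(z)-V_z^\pi=\mathbb E^\pi\sum_t\gamma^t\,\mathrm{gap}_z(h_t,a_t).\tag{2}$$

*Step 1: lowering a fee enlarges a gap.* Let $e$ be the unit vector of the pair $(o,a)$. Suppose that $h$ ends in $o$ and $\mathrm{gap}_z(h,a)>0$. We claim that for $\Delta>0$,
$$\mathrm{gap}_{z-\Delta e}(h,a)\ge(1-\varrho)\Delta.\tag{3}$$
In case (i), differences of $Q$-values are differences of immediate rewards, so (3) holds. In case (ii), let $a^*\ne a$ be optimal at $h$ under $z$. Then $Q_{z-\Delta e}(h,a)\le Q_z(h,a)-\Delta$, while $Q_{z-\Delta e}(h,a^*)\ge Q_z(h,a^*)-\varrho\Delta$. This gives (3).

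*Step 2: mistakes force curvature.* Fix $\pi$ and write
$$\ell=F(z)-V_z^\pi,\qquad \ell_\eta=\mathbb E^\pi\sum_t\gamma^t[\mathrm{gap}_z(h_t,a_t)-\eta]_+ .$$
Let $\mu_e$ be the expected discounted number of times that $(o_t,a_t)=(o,a)$ and $\mathrm{gap}_z(h_t,a_t)>0$. By (2),
$$\ell\le\eta\sum_e\mu_e+\ell_\eta.$$
Define $S_e(\Delta)=F(z+\Delta e)+F(z-\Delta e)-2F(z)$. Since $V^\pi_z$ is affine, (2) and (3) give
$$S_e(\Delta)+2\ell=\big[F(z+\Delta e)-V^\pi_{z+\Delta e}\big]+\big[F(z-\Delta e)-V^\pi_{z-\Delta e}\big]\ge(1-\varrho)\Delta\,\mu_e .$$
Take $\Delta=4J\eta/(1-\varrho)$ and sum over the $J$ coordinates. The right side sums to at least $4J(\ell-\ell_\eta)$, so
$$\ell\le2\ell_\eta+\frac1{2J}\sum_eS_e(\Delta).\tag{4}$$

*Step 3: large curvature is rare.* Fix all coordinates except $z_e$. The second derivative of $F$ in this coordinate is a nonnegative measure $\nu$ of mass at most $H$. Let
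$$\nu^*(x)=\sup_{\Delta>0}\frac{\nu((x-\Delta,x+\Delta))}{2\Delta}.$$
For all $\Delta>0$,
$$S_e(\Delta)=\int[\Delta-|x-z_e|]_+\,\nu(dx)\le2\Delta^2\nu^*(z_e).$$
The Hardy–Littlewood inequality (Rudin, 1987, Theorem 7.4) states that $\{\nu^*>\Lambda\}$ has Lebesgue measure at most $3\nu(\mathbb R)/\Lambda$. Take $\Lambda=3HJ/(2\sigma\alpha)$. By a union bound, with probability at least $1-\alpha$ we have $S_e(\Delta)\le2\Lambda\Delta^2$ for all $e$ and $\Delta$. On this event, which does not depend on $\pi$ or $\eta$, the last term of (4) is at most $\Lambda\Delta^2=C_\alpha\eta^2$. ∎

### A.5 Proof of Theorem 2

Fix $z$ in the event of Proposition 2. Write $r(h,a)$ for the expected reward, including the fee, and $P(\cdot|h,a)$ for the next-observation law. For $W:\mathcal O\to[0,H]$ put
$$\mathcal T_{h,a}W=r(h,a)+\gamma\sum_oP(o|h,a)W(o).$$
If $h$ and $h'$ have the same superstate, then (1) gives
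$$|\mathcal T_{h,a}W-\mathcal T_{h',a}W|\le(1+\gamma H)\theta^l=H\theta^l.\tag{5}$$

**Proof of (a).** The superstate MDP uses the operator $\mathcal T_{g,a}$ at $g$. Let $\bar Q$ be its optimal $Q$-function, and let $x=\sup_{h,a}|Q_z(h,a)-\bar Q(\mathbb G_l(h),a)|$. The Bellman equations and (5) give $x\le H\theta^l+\gamma x$, so $x\le H^2\theta^l$. Every greedy action therefore has gap at most $2H^2\theta^l=\delta(l)$. Apply Proposition 2 with $\eta=\delta(l)$.

**Proof of (b).** *Concentration.* Given the earlier records and $(h_\tau,a_\tau)$, the new record has mean reward $r(h_\tau,a_\tau)$ and observation law $P(\cdot|h_\tau,a_\tau)$. For each $(g,a)$ and $n\le K$, apply the Azuma–Hoeffding inequality to the first $n$ rewards and to each observation indicator. With probability at least $1-1/K$, every empirical mean is within $\sqrt{\iota/n}$ of the average of the corresponding conditional means.

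Combining this with (5), for all $W$, all $a$, and all $h$ with superstate $g$,
$$\Big|\hat r_k(g,a)+\gamma\sum_o\hat P_k(o|g,a)W(o)-\mathcal T_{h,a}W\Big|\le H\theta^l+B_k(g,a).\tag{6}$$
If $n_k(g,a)=0$, then (6) holds because $B_k(g,a)\ge H$.

*One round.* Condition on a past for which (6) holds in round $k$. Then $x=\sup_{h,a}\big(Q_z(h,a)-\hat Q_k(\mathbb G_l(h),a)\big)$ satisfies $x\le\max(0,\gamma x)$, so $x\le0$. Unrolling the other direction of (6) along $\pi^k$ gives
$$\mathrm{gap}_z(h_t,a_t)\le\hat V_k(g_t)-V_z^{\pi^k}(h_t)\le\delta(l)+U(h_t),$$
where
$$U(h_t)=2\,\mathbb E^{\pi^k}\Big[\sum_{j\ge0}\gamma^jB_k(g_{t+j},a_{t+j})\,\Big|\,h_t\Big].$$
By Cauchy–Schwarz and the law of $\tau$,
$$\mathbb E^{\pi^k}\sum_t\gamma^tU(h_t)^2\le4H\,\mathbb E^{\pi^k}\sum_t(t+1)\gamma^tB_k(g_t,a_t)^2=8H^5|\mathcal O|^2\iota\ \mathbb E\frac1{n_k(g_\tau,a_\tau)+1}.$$
Apply Proposition 2 with $\eta=2\delta(l)$ and use $[U-\delta(l)]_+\le U^2/(4\delta(l))$. This clipping step is in the spirit of Simchowitz and Jamieson (2019). It yields
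$$\mathrm{Loss}(\pi^k)\le4C_\alpha\delta(l)^2+\frac{4H^5|\mathcal O|^2\iota}{\delta(l)}\ \mathbb E\frac1{n_k(g_\tau,a_\tau)+1}.$$

*Summation.* On every run, the terms $1/(n_k(g_\tau,a_\tau)+1)$ sum to at most $|\mathcal G||\mathcal A|(1+\ln K)\le|\mathcal G||\mathcal A|\iota$. In each round, (6) fails with probability at most $1/K$, and the loss is then at most $H$. Taking expectations and averaging over $k$ proves (b). ∎

### A.6 Proof of Proposition 3

Use the observations and actions of Section 3.1, with latent states $(o,y)\in\mathcal O\times\{\pm1\}$. The *carried sign* is $y$ at a letter and a fresh uniform sign at a query. When the next observation is $o'$, the next sign is the carried sign with probability $\theta$. Otherwise it is drawn afresh, with mean $(2o'-M-1)/(M-1)$ if $o'$ is a letter and mean $0$ if it is a query. The process starts as if after a query.

Assumption 1 follows as in Lemma 1, and Assumption 3(i) holds. Since $\theta=1/M$, the mean sign at a query is
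$$m(x_1\cdots x_k)=\theta\sum_{i=1}^k(2x_i-M-1)M^{-(k-i+1)}.$$
As $v$ ranges over $[M]^l$, the values $m(v)$ are the midpoints of the $M^l$ equal cells of $[-\theta,\theta]$. Each cell has half-length $\theta^{l+1}$. Prefixing $v$ with the letter $M$ or the letter $1$ gives
$$m(Mv)-m(v)=m(v)-m(1v)=(1-\tfrac1M)\theta^{l+1}\ge\tfrac34\theta^{l+1}.$$

Keep the letter rewards of Section 3.1, and give reward $\frac12+\frac{ay}4$ at queries. With fees, action 1 has gap at least $1/4$ on letters. At a query, its advantage is $(m(w)-Z)/4$, where $Z=4(z(?,0)-z(?,1))$.

The variable $Z$ has a continuous density supported in $[-\theta,\theta]$. So with probability tending to $1/2$, some $v\in[M]^l$ satisfies $|Z-m(v)|\le\frac12\theta^{l+1}$. The advantages at $Mv$ and $1v$ then have opposite signs and magnitude at least $\theta^{l+1}/16$. Using gaps as charges, Lemma 2 and (2) show that every window-$l$ policy has loss at least
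$$\omega(1v)\,\theta^{l+1}/16=\Omega\big((\gamma q\theta^2)^l\big).\qquad∎$$
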